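# FASTER FPTAS AND ORACLE LOWER BOUNDS FOR THE EXTENDED KNAPSACK SHARING PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract* In the *extended knapsack sharing problem* (XKSP) of Kataoka and Yamada, $K$ agents with at most $n$ items each share one knapsack. The objective is a monotone welfare function of their profits, super-homogeneous of constant degree. For fixed $K$, their fully polynomial time approximation scheme (FPTAS) takes $O(n^{3K}/\epsilon^K)$ time. Under the same assumptions, we give a deterministic FPTAS that evaluates the welfare function $O((n+\epsilon^{-1}\log n)^{K-1})$ times, however large the profits are. Up to polylogarithmic factors in $n/\epsilon$, its running time is $n/\epsilon^{3/2}$ for $K=2$, $(n+1/\epsilon)^2+n/\epsilon^{3/2}$ for $K=3$, and $(n+1/\epsilon)^{K-1}$ for $K\ge4$. If the welfare function is an oracle, $\epsilon\le 2^{-8}$ and $n\ge\log^2(1/\epsilon)$, the number of evaluations is optimal up to a constant factor, even among randomized algorithms. For $K\ge4$ the time is then optimal up to polylogarithmic factors. When $K$ is part of the input, no oracle algorithm attains a constant ratio in polynomial time. For Schur-concave welfare functions and polynomially bounded profits, however, we obtain a polynomial time approximation scheme (PTAS) for arbitrary $K$.

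**Keywords:** Combinatorial optimization, knapsack sharing problem, FPTAS/PTAS, approximate Pareto set, oracle lower bound

## 1. Introduction

We consider $K\ge2$ agents who must divide a knapsack of capacity $C$ among themselves. Agent $k$ owns the items $N_k=\{1,\dots,n_k\}$, where item $j$ has weight $w_{kj}$ and profit $p_{kj}$. The variable $x_{kj}$ records whether this item is packed. A packing is judged by applying a *welfare function* $\phi:\mathbb R_+^K\to\mathbb R_+$ to the vector of the agents' profits. This gives the *extended knapsack sharing problem* of Kataoka and Yamada [8].

$$\text{XKSP: Maximize}\quad \phi\Big(\sum_{j\in N_1}p_{1j}x_{1j},\ \dots,\ \sum_{j\in N_K}p_{Kj}x_{Kj}\Big)\tag{1.1}$$

$$\text{subject to}\quad \sum_{k=1}^K\sum_{j\in N_k}w_{kj}x_{kj}\le C,\qquad x_{kj}\in\{0,1\}.\tag{1.2}$$

For instance, the agents may be districts that propose projects to a city with a single budget. The choice $\phi(z)=\min_k z_k$ gives the max-min *knapsack sharing problem* [17]. Products and sums of squares are further examples treated in [8].

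Let $n\ge2$ bound every $n_k$, and let $R\ge2$ bound the ratio of the largest profit to the smallest. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n/\epsilon$, but never in $R$. The main theorem of [8] (Theorem 4.1 there, with its extension in Subsection 4.5) is an FPTAS for fixed $K$ that runs in $O(n^{3K}/\epsilon^K)$ time. That paper asks for a faster scheme, and for an approximation algorithm whose running time is polynomial in $K$.

General methods already improve on this bound. Papadimitriou and Yannakakis [13] showed that a fixed number of objectives admits a small approximate Pareto set. Erlebach, Kellerer and Pferschy [5] computed such sets for multiobjective knapsack problems, and Mittal and Schulz [12] used them to optimize functions of several objectives. For a single knapsack, Chen, Lian, Mao and Zhang [3] and Mao [10] reached $\tilde O(n+\epsilon^{-2})$ time within the framework of Chan [2], which treats all capacities at once. With these tools one can tabulate each agent's profit as a function of capacity, try all combinations of entries for $K-1$ agents, and leave the remaining capacity to the last agent. The number of combinations is

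$$\tilde O\big((\min\{n,\log R\}/\epsilon)^{K-1}\big).\tag{1.3}$$

This is the best bound that we can derive from earlier work.

In Section 3 we replace the product of $n$ and $1/\epsilon$ in (1.3) by essentially their sum. Put

$$M:=\min\{\,n+\epsilon^{-1}\log n,\ \ \epsilon^{-1}\log R\,\}.\tag{1.4}$$

For fixed $K$, and under the assumptions of Section 2, our FPTAS evaluates $\phi$ only $O(M^{K-1})$ times. It runs in time

$$\tilde O\big(n+M^{K-1}+\min\{n\epsilon^{-3/2},\ \epsilon^{-2}\log R\}\big).\tag{1.5}$$

For $K\ge4$ this is $\tilde O(n+M^{K-1})$. The gain over (1.3) is greatest when the profits vary widely. For $n=1/\epsilon$ and $R=2^n$, our count is about the square root of (1.3), whereas for polynomially bounded $R$ the gain is at most polylogarithmic. For $K=2$ the running time comes from known knapsack techniques, and our contribution is the number of evaluations.

In Section 4 we show that, when $\phi$ is an oracle, every randomized algorithm needs $\Omega(M^{K-1})$ evaluations, provided that $\epsilon\le2^{-8}$, $n\ge\log^2(1/\epsilon)$ and $R\ge\epsilon^{-2}$. In particular, the factor $\log n$ in (1.4) is necessary. The same argument gives a negative answer, for general oracle functions, to the question about time polynomial in $K$.

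Section 5 gives a positive answer for Schur-concave welfare functions and polynomially bounded $R$, with running time $(KnR)^{O(1/\epsilon)}$. In the oracle model, the restriction on $R$ cannot be dropped, and the PTAS cannot be made fully polynomial. The closest earlier results are those of Chakrabarty and Swamy [1] and Gupta, Moondra and Singh [6], who guess a rounded sorted vector in order to *minimize* symmetric norms. We borrow that plan, but the maximization problem needs a different rounding. Perny, Weng, Goldsmith and Hanna [14] approximate the same dominance order as we do, using a grid of size exponential in $K$. Section 6 lists some remaining questions.

## 2. Assumptions and Known Results

The following conditions hold throughout.

*Assumptions:*

A₁. The weights, the profits and $C$ are positive integers.

A₂. $\phi$ is non-decreasing in each coordinate.

A₃. For a known constant $r\ge1$, we have $\phi(\lambda z)\ge\lambda^r\phi(z)$ for all $\lambda\in[0,1]$ and $z\in\mathbb R_+^K$.

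A₄. $\phi$ is accessed through an oracle that returns $\phi(z)$ in unit time.

As in [8], an arithmetic operation costs unit time, and A₄ describes how the algorithm of [8] uses $\phi$. That paper also assumes that $\phi$ is continuous, vanishes when a coordinate is zero, and satisfies A₃ for all $\lambda\ge0$. It further assumes that every item fits and that the agents' lightest items fit together. Our algorithms do not need these additional conditions, but all our lower-bound instances satisfy them.

For a real $c\ge0$, let $f_k(c)$ be the largest profit of a subset of $N_k$ with weight at most $c$. We call $f_k$ the *profit function* of agent $k$. A *division* is a vector $(c_1,\dots,c_K)\ge0$ with $\sum_kc_k\le C$. By A₂, the optimal value of XKSP is

$$z^*=\phi(f_1(c_1^*),\dots,f_K(c_K^*))\tag{2.1}$$

for some division $c^*$. Given $\epsilon\in(0,1)$, we seek a packing of value at least $(1-\epsilon)z^*$. We set $\delta:=\epsilon/(4r)$, so that $\delta\le1/4$.

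We use the following deterministic algorithms.

**Fact 2.1.** *Consider $m$ items with profit function $f$, a capacity $t$, and $\eta\in(0,1)$.*

- (i) *A subset of weight at most $t$ and profit at least $(1-\eta)f(t)$ can be found in $O(m^2/\eta)$ time [9], and also in $\tilde O(m+\eta^{-2})$ time [3, 10].*
- (ii) *A step function $f'$ with $0\le f(c)-f'(c)\le\eta f(t)$ for all $c\in[0,t]$ can be computed in $\tilde O(m+\eta^{-2})$ time [3].*

Part (ii) is the form in which Theorem 1 of [3] is proved; see Sections 3 and 4 of that paper.

## 3. FPTAS for a Fixed Number of Agents

An approximation of a profit function may need on the order of $n/\epsilon$ steps. We show that only $O(M)$ of them lie between any capacity and its double. The algorithm exploits this by always serving next the agent who takes the largest share of the remaining capacity.

### 3.1. Profit tables

In this subsection and the next, we consider one agent and omit the index $k$. A *table* for $f$ is a non-decreasing, right-continuous step function $g$ on $[0,\infty)$ such that

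$$(1-\delta)f(c)\le g(c)\le f(c)\quad\text{for all }c\ge0,\tag{3.1}$$

and any two distinct positive values of $g$ differ by a factor of at least $1+\delta/2$. We store it as a sorted list of steps. The construction applies profit scaling [7, 9] separately to each order of magnitude, in the spirit of the subproblems of [8].

**Lemma 3.1.** *A table can be computed in $\tilde O(n+\min\{n\delta^{-3/2},\delta^{-2}\log R\})$ time.*

*Proof:* Every positive value of $f$ lies in $U:=\bigcup_j[p_j,np_j]$. Define *scales* by $Z_1:=\min U$ and $Z_{i+1}:=\min\{u\in U\mid u\ge2Z_i\}$, for as long as this set is nonempty. There are at most $1+\log(nR)$ scales $Z$, and the intervals $[Z,2Z)$ cover $U$. For each scale put

$$I_Z:=\{j\mid \delta Z/(4n)\le p_j<2Z\}.$$

This set is nonempty because $Z\in U$. Each item belongs to $O(\log(n/\delta))$ of the sets, so $\sum_Z|I_Z|=\tilde O(n)$. After sorting the profits, we can find all scales and sets in $\tilde O(n)$ time.

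Fix $Z$, let $m:=|I_Z|$, and let $f_Z$ be the profit function of $I_Z$. Suppose that $f(c)\in[Z,2Z)$. An optimal subset for $c$ has no item of profit $2Z$ or more, and its items outside $I_Z$ contribute at most $\delta Z/4$. Hence

$$f(c)-\delta Z/4\le f_Z(c)<2Z.$$

We compute pairs $(w,p)$ with $p\le f(w)$ such that, for each of these $c$, some pair has $w\le c$ and $p\ge f_Z(c)-\delta Z/4$.

(a) If $m\le\delta^{-1/2}$, round the profits down to multiples of $u:=\delta Z/(4m)$. For $q=0,\dots,\lfloor8m/\delta\rfloor$, dynamic programming gives the least weight of a subset with rounded profit $qu$, if there is one. We pair this weight with $qu$. The loss is at most $mu=\delta Z/4$, and the time is $O(m^2/\delta)$.

(b) If $m>\delta^{-1/2}$, sort $I_Z$ by non-increasing profit per weight. Take the shortest prefix with profit at least $2Z$, or all of $I_Z$ if there is none, and let $t$ be its weight. Such a prefix is optimal for its own weight, so $f_Z(t)<4Z$. Each $c$ under consideration satisfies $c<t$ or $f_Z(c)=f_Z(t)$. The steps given by Fact 2.1(ii) with $\eta=\delta/16$ therefore provide the pairs.

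In both cases the time is $\tilde O(m+\min\{m\delta^{-3/2},\delta^{-2}\})$. Summing over the scales gives the stated bound.

For every $c$ with $f(c)>0$, some pair now has $w\le c$ and $p\ge(1-\delta/2)f(c)$. Sort all pairs by weight, which adds a logarithmic factor. Starting from $(0,0)$, keep a pair only if its profit exceeds $1+\delta/2$ times the profit last kept. Let $g(c)$ be the largest kept profit with weight at most $c$. Since $(1-\delta/2)/(1+\delta/2)\ge1-\delta$, the function $g$ is a table. $\square$

### 3.2. Steps between a capacity and its double

**Lemma 3.2.** *For every $c>0$, a table takes $O(M)$ distinct values on $[c,2c]$.*

*Proof:* Let $B:=f(c)$ and $x\in[c,2c]$, so that $f(x)\ge B$. Consider an optimal subset for $x$.

If it contains an item $j$ of weight greater than $c$, its other items weigh less than $c$ in total. Thus $f(x)\in[p_j,p_j+B]$.

Otherwise, place its items one after another into bins of size $c$, opening a new bin whenever an item does not fit. Two consecutive bins hold more than $c$ together, so at most three bins are used. Thus $f(x)\le3B$.

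Separating the items with $p_j\le nB$ from the others, we conclude that

$$f(x)\in[B,(n+2)B]\ \cup\bigcup_{j:\,p_j>nB}[p_j,(1+1/n)p_j].\tag{3.2}$$

When $f(x)$ lies in an interval $[\alpha,\beta]$ with $\alpha>0$, the value $g(x)$ lies in $[(1-\delta)\alpha,\beta]$. That interval contains $O(1+\delta^{-1}\log(\beta/\alpha))$ values of $g$. By (3.2), the number of values of $g$ on $[c,2c]$ is therefore

$$O(1+\delta^{-1}\log(n+2))+n\cdot O\big(1+1/(n\delta)\big)=O(n+\epsilon^{-1}\log n).$$

For the second bound in (1.4), suppose first that $B>0$. Then $B$ is at least the agent's smallest profit, so the two cases above give $f(x)\in[B,(R+1)B]$. If $B=0$, then $f(x)$ is zero or the profit of a single item. Either way, $g$ takes $O(\epsilon^{-1}\log R)$ values on $[c,2c]$. $\square$

### 3.3. Approximation algorithm

Let $g_k$ be a table for $f_k$. The following procedure distributes a capacity $D$ among a nonempty set $A$ of agents.

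> **Procedure** DIVIDE$(A,D)$
>
> If $A=\{k\}$, set $c_k\leftarrow D$, report $(c_1,\dots,c_K)$, and return.
>
> Otherwise, for each $k\in A$ and each step of $g_k$ that meets $[D/|A|,\,D]$:
>
> - set $c_k$ to the left endpoint of this step;
> - call DIVIDE$(A\setminus\{k\},\,D-c_k)$.

The left endpoint may be smaller than $D/|A|$, but it never exceeds $D$. Hence the capacities assigned within a call sum to $D$.

> **Algorithm** Largest_Share_First
>
> *Input:* An instance of XKSP and $\epsilon\in(0,1)$.
> *Output:* A packing of value at least $(1-\epsilon)z^*$.
>
> Step 1. Compute $g_1,\dots,g_K$ by Lemma 3.1.
>
> Step 2. Call DIVIDE$(\{1,\dots,K\},C)$. Among the reported divisions, let $c^\dagger$ maximize $\phi(g_1(c_1),\dots,g_K(c_K))$.
>
> Step 3. For each $k$, use Fact 2.1(i) to find a subset of $N_k$ with weight at most $c_k^\dagger$ and profit at least $(1-\delta)f_k(c_k^\dagger)$. Output these subsets.

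### 3.4. Accuracy and complexity

**Proposition 3.1.** *Let $c'_k\ge0$ $(k\in A)$ have sum at most $D$. Then DIVIDE$(A,D)$ reports a vector with $g_k(c_k)\ge g_k(c'_k)$ for all $k\in A$.*

*Proof:* We use induction on $|A|$. The case $|A|=1$ follows from monotonicity. Since the tables are non-decreasing, we may enlarge one $c'_k$ and assume that the sum equals $D$.

Choose $k$ with $c'_k$ largest. Then $c'_k\in[D/|A|,D]$, so the procedure tries the step containing $c'_k$. For that choice, $g_k(c_k)=g_k(c'_k)$ and $c_k\le c'_k$. The other entries of $c'$ sum to $D-c'_k\le D-c_k$, so the induction hypothesis applies to the recursive call. $\square$

The reported divisions thus describe an approximate Pareto set that does not depend on $\phi$.

**Theorem 3.1.** *Under A₁–A₄ and for fixed $K\ge2$, Largest_Share_First is an FPTAS for XKSP. It makes $O(M^{K-1})$ evaluations of $\phi$ and runs in time (1.5). For $K\ge4$, this time is $\tilde O(n+M^{K-1})$.*

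*Proof:* (Accuracy) Apply Proposition 3.1 to the division $c^*$ of (2.1). By (3.1), A₂ and A₃,

$$\phi(g_1(c_1^\dagger),\dots,g_K(c_K^\dagger))\ge\phi(g_1(c_1^*),\dots,g_K(c_K^*))\ge(1-\delta)^rz^*.$$

The output is feasible and gives agent $k$ a profit of at least $(1-\delta)g_k(c_k^\dagger)$. Its value is therefore at least $(1-\delta)^{2r}z^*\ge(1-\epsilon)z^*$.

(Complexity) Consider a call with $|A|=a\ge2$. If $D=0$, it makes $a$ recursive calls. Otherwise, $[D/a,D]$ is covered by $\lceil\log a\rceil$ intervals of the form $[c,2c]$, so by Lemma 3.2 it makes $O(aM\log a)$ recursive calls. The number of reported divisions is at most

$$\prod_{a=2}^K O(aM\log a),$$

which is $O(M^{K-1})$ for fixed $K$.

The tables have size polynomial in $n/\epsilon$. Each call can therefore locate the steps it needs by binary search in $O(\log(n/\epsilon))$ time, and Step 2 takes $\tilde O(M^{K-1})$ time. Step 3 takes $\tilde O(n+\min\{n^2/\delta,\delta^{-2}\})$ time, which is within the bound of Lemma 3.1 for Step 1. This proves (1.5).

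Finally, if $M=n+\epsilon^{-1}\log n$, then $n\epsilon^{-3/2}\le M^{5/2}$. If $M=\epsilon^{-1}\log R$, then $\epsilon^{-2}\log R\le M^2$. The last term of (1.5) is thus absorbed when $K\ge4$. $\square$

The results of [3, 10] affect only Steps 1 and 3. Using case (a) of Lemma 3.1 at every scale, and [9] in Step 3, gives time $\tilde O(n^2/\epsilon+M^{K-1})$. For $K\ge4$ this is already $\tilde O((n+1/\epsilon)^{K-1})$.

Faster knapsack routines also carry over. If Fact 2.1 holds with $\eta^{-\rho}$ in place of $\eta^{-2}$, where $1\le\rho\le2$, then choosing the faster of (a) and (b) turns the last term of (1.5) into $\min\{n\epsilon^{-(1+\rho)/2},\epsilon^{-\rho}\log R\}$. For part (i), Chen, Lian, Mao and Zhang [4] recently derived such exponents from faster $(\min,+)$-convolution. We do not rely on that result.

## 4. Lower Bound on the Number of Evaluations

We now show that Step 2 cannot be improved by more than a constant factor. The algorithms considered here may be randomized, may take unlimited time, and may evaluate $\phi$ anywhere in $\mathbb R_+^K$. They must return a $(1-\epsilon)$-approximate packing with probability at least $2/3$. We count evaluations in the worst case.

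### 4.1. Separated sets

We state the argument in a form that also serves in Section 5. For $z\in\mathbb R_+^K$, let $L_i(z)$ be the sum of its $i$ smallest entries. As *criteria*, take either $F_i(z)=z_i$ for all $i$, or $F_i(z)=L_i(z)$ for all $i$.

We say that $z$ *covers* $y$ if $F_i(z)\ge(1-\epsilon)F_i(y)$ for $i=1,\dots,K$. A vector is *attainable* if it is the profit vector of a feasible packing. A set $Y$ of attainable vectors with positive entries is *separated* if no attainable vector covers two of its members. The next lemma is an instance of the standard method of hiding the optimum and averaging over the random bits [18].

**Lemma 4.1.** *If the items and the capacity admit a separated set $Y$, then every algorithm needs at least $2|Y|/3-1$ evaluations. This holds even if $\phi$ is known to be continuous, homogeneous of degree one, a non-decreasing function of the criteria, and zero whenever a coordinate is zero.*

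*Proof:* We may assume $|Y|\ge2$. For $y\in Y$ define

$$\psi_y(z):=\min_i\frac{F_i(z)}{F_i(y)},\qquad \phi_0:=\max_{\substack{y',y''\in Y\\ y'\ne y''}}\min\{\psi_{y'},\psi_{y''}\},\qquad \phi_y:=\max\{\phi_0,\psi_y\}.$$

All these functions have the listed properties. Since $\phi_0(z)$ is the second largest of the numbers $\psi_y(z)$, each point $z$ satisfies $\phi_y(z)\ne\phi_0(z)$ for at most one $y$.

Separation gives $\phi_0(z)<1-\epsilon$ for every attainable $z$, whereas $\phi_y(y)\ge1$. A correct output for $\phi_y$ must therefore cover $y$.

Suppose the algorithm makes at most $q$ evaluations. Fix its random bits and run it with $\phi_0$. For all but at most $q$ members $y$, the run with $\phi_y$ is identical and has the same output. That output is correct for at most one $y$. Thus the algorithm succeeds for at most $q+1$ members of $Y$. Averaging over the random bits gives $2|Y|/3\le q+1$. $\square$

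### 4.2. Ladders

For the rest of this section, $F_i(z)=z_i$. Given items with profit function $f$, call a positive integer $c$ a *rung* if

$$f(c-1)<(1-\epsilon)f(c).$$

The items form a *ladder of height* $H$, where $H$ is a positive integer, if at least $H/2$ integers in $[H,2H)$ are rungs.

**Lemma 4.2.** *If each agent owns a copy of a ladder of height $H$, then some capacity $C\ge KH$ admits a separated set of size at least $(H/2)^{K-1}/(2K)$.*

*Proof:* There are at least $(H/2)^K$ tuples $(c_1,\dots,c_K)$ of rungs in $[H,2H)$, and their sums take at most $KH$ values. Let $C$ be the most frequent sum. Let $Y$ consist of the vectors $(f(c_1),\dots,f(c_K))$ of the tuples with sum $C$. These vectors are attainable and positive. They are distinct because $f$ increases strictly at each rung.

Weights are integers, so a packing that covers the vector of a tuple $c$ spends at least $c_k$ on agent $k$. Covering the vectors of two distinct tuples $c$ and $c'$ would require weight at least $\sum_k\max\{c_k,c'_k\}>C$. $\square$

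**Proposition 4.1.** *Let $\epsilon\le2^{-8}$, $n\ge\log^2(1/\epsilon)$ and $R\ge\epsilon^{-2}$. There is a ladder of height $\Omega(M)$ with at most $n$ items and profit ratio at most $R$.*

*Proof:* We give two constructions.

(First ladder) Choose a rational $\beta\in[1+2\epsilon,1+3\epsilon]$, and let $H_1:=\min\{n,1+\lfloor\log_\beta R\rfloor\}$. For $j=0,\dots,H_1-1$, take an item of weight $H_1+j$ and profit $\beta^j$. Multiplying by a common denominator makes the profits integral.

Only one item fits in a capacity below $2H_1$, and $(1-\epsilon)\beta>1$. Hence every integer in $[H_1,2H_1)$ is a rung, and

$$H_1=\Omega(\min\{n,\epsilon^{-1}\log R\}).$$

(Second ladder) Let $T$ be the power of two in $(1/(10\epsilon),\,1/(5\epsilon)]$, and put

$$S:=\big\lfloor\tfrac13\log\min\{T,\sqrt n\}\big\rfloor,\qquad H_2:=ST.$$

The hypotheses give $T\ge32$ and $n\ge64$. Hence $S\ge1$ and $H_2=\Omega(\epsilon^{-1}\log\min\{n,1/\epsilon\})$.

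For each *stage* $s=0,\dots,S-1$, let $T_s:=T/8^s$ and take the following items.

- *Light items* have weights $1,2,4,\dots,T_s/2$. Each has profit $4^s$ times its weight.
- *Heavy items* are indexed by the offsets $a\in\{0,T_s,2T_s,\dots,T-T_s\}$. The item with offset $a$ has weight $H_2+sT+a$ and profit $4^s(2T+a)$.

There are fewer than $8^S\le\sqrt n$ heavy items and at most $S\log T\le\sqrt n(\log n)/6$ light items. Together these are at most $n$. All profits lie between $1$ and $4^ST\le T^2\le R$. The total profit of the light items is less than $\sum_s4^sT_s<2T$.

Fix $s$. Let $\omega$ be the total weight of the light items of later stages, and let $b$ be the sum of $p-4^sw$ over those items. Then $\omega<T/7$ and $0\le b<2T$. We claim that

$$f(H_2+sT+x)=4^s(2T+x)+b\qquad\text{for all integers }x\text{ with }\omega\le x<T.\tag{4.1}$$

To attain this value, take all light items of later stages and the heavy item of stage $s$ with offset $a=T_s\lfloor(x-\omega)/T_s\rfloor$. Complete the packing with light items of stage $s$ of total weight $x-\omega-a<T_s$.

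Conversely, a feasible subset contains at most one heavy item, and its stage is at most $s$. There are three cases.

- With no heavy item, the profit is less than $2T$.
- With a heavy item of an earlier stage, the profit is less than $4^{s-1}\cdot3T+2T\le4^s\cdot2T$.
- With the heavy item of stage $s$ and offset $a$, the light items weigh at most $x-a$. They contribute at most $4^s(x-a)+b$, because only those of later stages have $p>4^sw$.

This proves (4.1).

Now let $c=H_2+sT+x$ with $\omega<x<T$. By (4.1), we have $f(c)-f(c-1)=4^s$ and $f(c)<5T\cdot4^s\le4^s/\epsilon$. Hence $c$ is a rung. Each stage supplies $T-1-\omega\ge T/2$ rungs, so the items form a ladder of height $H_2$.

(Comparison with $M$) If $n\ge\epsilon^{-2}$, then $\epsilon^{-1}\log n=O(n)$, and so $M=O(H_1)$. Otherwise $\epsilon^{-1}\log n=O(H_2)$, and

$$M\le\min\{n,\epsilon^{-1}\log R\}+\epsilon^{-1}\log n=O(H_1+H_2).$$

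The higher of the two ladders therefore has height $\Omega(M)$. $\square$

### 4.3. Optimality of the FPTAS

**Theorem 4.1.** *There is an absolute constant $\gamma>0$ with the following property. Let $K\ge2$, $\epsilon\le2^{-8}$, $n\ge\log^2(1/\epsilon)$ and $R\ge\epsilon^{-2}$. Every randomized $(1-\epsilon)$-approximation algorithm for XKSP under A₁–A₄ needs at least*

$$\frac{(\gamma M)^{K-1}}{3K}-1$$

*evaluations on some instance with at most $n$ items per agent and profit ratio at most $R$.*

*Proof:* Apply Lemmas 4.2 and 4.1 to the ladder of Proposition 4.1. $\square$

For fixed $K$ and this range of parameters, Theorems 3.1 and 4.1 show that $\Theta(M^{K-1})$ evaluations are necessary and sufficient. With unrestricted profits, this is $\Theta((n+\epsilon^{-1}\log n)^{K-1})$. In that case, for $K\ge4$, our running time is also optimal up to polylogarithmic factors.

**Corollary 4.1.** *For every fixed $\epsilon\in(0,1)$, a $(1-\epsilon)$-approximation under A₁–A₄ needs $\Omega(2^K/K)$ evaluations, even with two items per agent and profits bounded by a constant.*

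*Proof:* Give each agent items of weights $2$ and $3$ with profits $1$ and $\beta$, where $\beta>1/(1-\epsilon)$ is an integer. Both $2$ and $3$ are rungs, and the $2^K$ tuples of these rungs have only $K+1$ sums. The proof of Lemma 4.2 gives a separated set of size at least $2^K/(K+1)$, and Lemma 4.1 applies. $\square$

## 5. The Case of Arbitrary $K$

By Corollary 4.1, time polynomial in $K$ requires a further condition on $\phi$. We use the following one.

A₅. If $L_i(z)\ge L_i(y)$ for all $i=1,\dots,K$, then $\phi(z)\ge\phi(y)$.

The sequence $(L_i(z))_i$ is the *generalized Lorenz curve* of $z$. By a classical result [11, 15], a non-decreasing $\phi$ satisfies A₅ exactly when it is Schur-concave. This means that $\phi$ is symmetric and does not decrease when two agents' profits are brought closer together with their sum unchanged. Every non-decreasing, symmetric, quasi-concave function qualifies. Examples with $r=1$ are the minimum, the geometric mean and the generalized Gini welfare functions [16].

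### 5.1. Rounding of Lorenz curves

For symmetric norms it suffices to round the ranks of a sorted vector geometrically [1, 6]. This fails for $L_i$. If the profits jump sharply after some rank, moving the jump by a single position can change $L_i$ by a large factor. We therefore let the precision of the ranks adapt to the vector.

**Lemma 5.1.** *Let $v>0$ and $Q\ge2$. In $(KQ)^{O(1/\delta)}$ time one can list a set $\mathcal Y\subseteq\mathbb R_+^K$ with the following property. For every $z_1\le\dots\le z_K$ with entries in $\{0\}\cup[v,Qv]$, some $y\in\mathcal Y$ satisfies*

$$y\le z\qquad\text{and}\qquad L_j(y)\ge(1-2\delta)L_j(z),\quad j=1,\dots,K.$$

*Proof:* (Construction) Put $v_l:=(1+\delta)^lv$ for $l=0,\dots,\Lambda$, where $\Lambda=O(\delta^{-1}\log Q)$ is the least index with $v_\Lambda>Qv$. Given $z$, let $J_l$ be the number of its entries below $v_l$. Thus $J_0$ counts the zeros, and $J_\Lambda=K$.

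We track these numbers with a pointer $a$ and a tolerance $E$, starting from $a=J_0$ and $E=0$. Round $l=1,\dots,\Lambda$ has two parts.

1. Replace $E$ by $(1-3\delta)E$.
2. While $a+\lfloor E\rfloor+1\le J_l$, make an *advance*: with $b:=\lfloor E\rfloor+1$, add $b$ to $a$ and $\delta b$ to $E$.

Let $a_l$ and $E_l$ be the values after round $l$, with $a_0=J_0$ and $E_0=0$. Put $\hat J_l:=a_l+\lfloor E_l\rfloor$. The stopping rule gives

$$a_l\le J_l\le\hat J_l\le a_l+E_l.\tag{5.1}$$

Define $y_i:=\max\{v_l\mid\hat J_l<i\}$, where the maximum of the empty set is $0$. This vector is non-decreasing. If $\hat J_l<i$, then $J_l<i$ and so $z_i\ge v_l$. Hence $y\le z$.

(Size) Since $b\ge(1+E)/2$, an advance multiplies $1+E$ by at least $1+\delta/2$. Part 1 multiplies $1+E$ by at least $1-3\delta$. Moreover, $E\le\delta K$ throughout, because the pointer never passes $K$. The total number $t$ of advances therefore satisfies

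$$(1+\delta/2)^t(1-3\delta)^\Lambda\le1+K.\tag{5.2}$$

It follows that $t+\Lambda=O(\delta^{-1}\log(KQ))$.

The vector $y$ is determined by $J_0$ and the binary word of length $t+\Lambda$ that records the advances and the ends of rounds. Let $\mathcal Y$ consist of the vectors obtained from all $J_0\in\{0,\dots,K\}$ and all such words obeying (5.2). This set does not depend on $z$ and can be listed in the stated time.

(Accuracy) By (5.1), we have $a_l-a_{l-1}\le J_l-J_{l-1}+E_{l-1}$. Consequently,

$$E_l=(1-3\delta)E_{l-1}+\delta(a_l-a_{l-1})\le(1-2\delta)E_{l-1}+\delta(J_l-J_{l-1}).$$

Put $e_0:=0$ and $e_l:=v_{l-1}E_l$ for $l\ge1$. Since $(1-2\delta)(1+\delta)\le1-\delta$,

$$e_l\le(1-\delta)e_{l-1}+\delta v_{l-1}(J_l-J_{l-1}).$$

If $j\le J_0$, then $L_j(z)=0$ and there is nothing to prove. Otherwise, let $h$ be the largest index with $J_h<j$. Summing the last inequality over $l=1,\dots,h$ and rearranging yields

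$$\sum_{l=1}^he_l\le\sum_{l=1}^hv_{l-1}(J_l-J_{l-1})\le L_j(z).\tag{5.3}$$

The second inequality holds because, for $l\le h$, exactly $J_l-J_{l-1}$ of the first $j$ entries lie in $[v_{l-1},v_l)$.

Let $\bar z_i:=\max\{v_l\mid J_l<i\}$, so that $\bar z_i\ge z_i/(1+\delta)$. Since $\hat J_0=J_0$, we have $y_i=0$ exactly when $\bar z_i=0$. Every $l$ with $y_i<v_l\le\bar z_i$ thus satisfies $l\ge1$ and $J_l<i\le\hat J_l$. Therefore

$$\bar z_i-y_i\le\sum_{l\ge1:\ J_l<i\le\hat J_l}(v_l-v_{l-1}).$$

Sum this over $i\le j$. Only indices $l\le h$ occur, and by (5.1) each occurs at most $E_l$ times. As $v_l-v_{l-1}=\delta v_{l-1}$, inequality (5.3) gives $L_j(\bar z)-L_j(y)\le\delta L_j(z)$. Hence

$$L_j(y)\ge\Big(\frac1{1+\delta}-\delta\Big)L_j(z)\ge(1-2\delta)L_j(z).\qquad\square$$

### 5.2. Approximation algorithm

Let $p_{\min}$ be the smallest profit. Every positive table value lies in $[v,Qv]$, where $v:=p_{\min}/2$ and $Q:=2nR$.

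> **Algorithm** Lorenz_Assignment
>
> Step 1. Compute the tables $g_k$ and the set $\mathcal Y$ of Lemma 5.1.
>
> Step 2. For each $y\in\mathcal Y$, find a cheapest one-to-one assignment of agents to positions. Assigning agent $k$ to position $i$ costs $\min\{c\mid g_k(c)\ge y_i\}$, or $\infty$ if no such $c$ exists. Call $y$ *affordable* if the total cost is at most $C$.
>
> Step 3. Choose an affordable $y^\dagger$ that maximizes $\phi$. Give each agent the cost of its assigned position as its capacity, and pack as in Step 3 of Largest_Share_First.

**Theorem 5.1.** *Under A₁–A₅, with $K$ part of the input, Lorenz_Assignment finds a $(1-\epsilon)$-approximate packing in $(KnR)^{O(1/\epsilon)}$ time. It is thus a PTAS when $R$ is polynomially bounded in the input size.*

*Proof:* The running time follows from Lemmas 3.1 and 5.1, since each assignment problem takes $O(K^3)$ time.

Let $z$ be the sorted vector of the values $g_k(c_k^*)$. By symmetry and (3.1), we have $\phi(z)\ge(1-\delta)^rz^*$. The vector $y$ given by Lemma 5.1 is affordable because $y\le z$. By A₅ and A₃,

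$$\phi(y^\dagger)\ge\phi(y)\ge\phi((1-2\delta)z)\ge(1-2\delta)^r(1-\delta)^rz^*.$$

Up to a permutation, the profit vector of the output is at least $(1-\delta)y^\dagger$. Its value is therefore at least $(1-4\delta)^rz^*\ge(1-\epsilon)z^*$. $\square$

### 5.3. Dependence on $R$ and $\epsilon$

**Theorem 5.2.** *Let $m$ and $G$ be positive integers with $K:=mG\ge2$, and let $\epsilon\le1/(10m^2)$. Under A₁–A₅, every randomized $(1-\epsilon)$-approximation algorithm needs $\Omega(2^K/K^2)$ evaluations on some instance with two items per agent and profit ratio at most $(2m+1)^G$.*

*Proof:* Put $\Gamma:=2m+1$ and $W:=Km+1$. Index the agents by pairs $(h,i)$ with $0\le h<G$ and $1\le i\le m$. For each $x\in\{0,1\}$, agent $(h,i)$ has an item of weight $W+(m+1-i)x$ and profit $\Gamma^h(2i+x)$.

Suppose each agent receives one item, indicated by $x_{hi}\in\{0,1\}$. Put $X_{hi}:=x_{h1}+\dots+x_{hi}$. The total weight is $KW+\sum_{h,i}X_{hi}$, and the last sum lies between $0$ and $Km$. Let $C$ be the most frequent total weight, and let $Y$ be the set of profit vectors of the choices with that weight. Then $|Y|\ge2^K/(Km+1)$.

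We show that $Y$ is separated for the criteria $L_i$. A packing that covers a member of $Y$ gives every agent an item. Since $C<(K+1)W$, it gives each exactly one. Its profits $z$ then increase in the lexicographic order of the agents, so

$$L_{hm+i}(z)=\Gamma^h\big(i(i+1)+X_{hi}\big)+\sum_{h'<h}\Gamma^{h'}\big(m(m+1)+X_{h'm}\big).$$

Because $\sum_{h'<h}\Gamma^{h'}<\Gamma^h/(2m)$, this value is less than $5m^2\Gamma^h$. If $X_{hi}(z)<X_{hi}(y)$ for some $y\in Y$, then

$$L_{hm+i}(y)-L_{hm+i}(z)\ge\Gamma^h-m\sum_{h'<h}\Gamma^{h'}>\Gamma^h/2>\epsilon L_{hm+i}(y).$$

Thus $z$ covers $y$ only if $X(z)\ge X(y)$ in every entry. Distinct members of $Y$ have distinct arrays $X$ with equal sums, so covering two of them requires weight greater than $C$. Lemma 4.1 completes the proof. $\square$

With $m=1$, the theorem excludes an oracle PTAS for profits encoded in binary. With $G=1$, it excludes an oracle FPTAS even when all data are polynomial in $K$. In general, for $\epsilon=1/(10m^2)$, $R=(2m+1)^G$ and large $K$, the bound is $R^{\Omega(\epsilon^{-1/2}/\log(1/\epsilon))}$.

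## 6. Conclusion

For a fixed number of agents, we gave an FPTAS for XKSP that uses $O(M^{K-1})$ evaluations of the welfare function. In the oracle model and the parameter range of Theorem 4.1, this number is optimal. For $K\ge4$, the running time falls from $O(n^{3K}/\epsilon^K)$ in [8] to $\tilde O((n+1/\epsilon)^{K-1})$. Time polynomial in $K$ is impossible for general oracle functions, but it is achievable for Schur-concave functions with polynomially bounded profit ratio.

The following questions are not settled here.

- For $K=2$ and $K=3$, constructing the tables can dominate the running time. Our upper and lower bounds then match only for the number of evaluations.
- As functions of $K$, the constants in Theorems 3.1 and 4.1 differ by a factor of $K^{O(K)}$.
- For Schur-concave functions, the best exponent of $R$ lies between $\Omega(\epsilon^{-1/2}/\log(1/\epsilon))$ and $O(1/\epsilon)$.
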